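# Initialization-Robust Active Learning for Infinitely Wide ReLU Networks Is Hard to Approximate, Even with Unlimited Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Initialization-robust active learning chooses which inputs to label so that the trained network depends as little as possible on its random initialization. The EV-GP criterion of Hemachandra et al. (2023) does this through a Gaussian process surrogate for the output variance. We determine how far an efficient method can improve on it. Our setting is an infinitely wide, fully connected ReLU network with any fixed number $L\ge2$ of hidden layers, trained with the unregularized squared loss on unit-norm inputs of unrestricted dimension.

Let OPT be the least mean output variance attainable with $k$ labels, and ignore factors of size $\exp(\mathrm{poly}(k))$. Exact maximization of EV-GP guarantees variance $\mathrm{OPT}^{1/3}$ and no higher power. A polynomial-time rule guarantees $\mathrm{OPT}^{2/3}$. Our main result is that guaranteeing $\mathrm{OPT}^{2/3+\varepsilon}$ is NP-hard, even when there is one test input and any number of pool points may be labelled. When the test set is the pool itself, a list of $N$ inputs with repetitions allowed, the budgeted problem is NP-hard to approximate within $N^{1-\varepsilon}$.

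## 1. Introduction

Two neural networks (NNs) trained on the same data from different random seeds can disagree, and the size of the disagreement depends on which inputs were labelled. Hemachandra et al. (2023) proposed to make this *output variance* an objective of active learning. At infinite width it has a closed form $\sigma^2_{\rm NN}$ that does not involve the labels. They replace it by the posterior variance $\sigma^2_{\rm NTKGP}$ of a Gaussian process (GP) whose covariance is the neural tangent kernel (NTK), and they bound the additive error of this replacement after rescaling. Their EV-GP criterion selects points that make the surrogate small.

This leaves open how the selected set compares with the most robust set in the pool. It also leaves open whether a better surrogate, or $\sigma^2_{\rm NN}$ itself, could be optimized efficiently to find a nearly optimal set.

We answer both questions for infinitely wide ReLU networks on the unit sphere (Sec. 2). We first show that, unless P = NP, no polynomial-time rule guarantees a higher power of the optimal variance than $2/3$ (Sec. 3.1). This holds even if the rule may lose a further factor $\exp(\mathrm{poly}(k))$. The hardness does not come from the budget: it persists when every label is free and the only task is to decide which points to train on.

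Next, we show that a clustering rule attains the power $2/3$ with such a factor, so the threshold is exact (Sec. 3.2). We then show that EV-GP, maximized exactly, attains the power $1/3$ and no more (Sec. 3.3). Finally, we prove inapproximability when the pool also serves as the test set, which is the default choice of Hemachandra et al. (Sec. 4).

## 2. Problem Setup and Background

An instance consists of an unlabelled pool $\mathcal X_U$, a list of test inputs $\mathcal X_T$ and a budget $k$. All inputs are unit vectors in $\mathbb R^d$ with rational coordinates, and $d$ is part of the instance. Lists may contain repetitions, and averages count them. There is no initial labelled data.

A selection rule returns a nonempty set $\mathcal X\subseteq\mathcal X_U$ of at most $k$ distinct points. Its cost and the optimal cost are

$$V(\mathcal X)=\frac1{|\mathcal X_T|}\sum_{x\in\mathcal X_T}\sigma^2_{\rm NN}(x|\mathcal X),\qquad \mathrm{OPT}_k=\min_{\mathcal X\subseteq\mathcal X_U,\ 1\le|\mathcal X|\le k}V(\mathcal X).$$

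**Definition 2.1.** A rule *has exponent* $\gamma$ if there is a constant $A$ such that, on every instance, its output satisfies
$$V(\mathcal X)\le A\exp(k^A)\cdot \mathrm{OPT}_k^{\,\gamma}.$$

Exponent $1$ is multiplicative approximation. The large prefactor makes lower bounds stronger. For upper bounds we state the prefactor explicitly.

### 2.1 Neural Tangent Kernels

Fix the number of hidden layers $L\ge2$ and the bias variance $\sigma_b^2\ge0$. Throughout, the positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $L$ and $\sigma_b$. Let

$$\rho(t)=\tfrac1\pi\big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\big),\qquad q_\ell=1+(\ell+1)\sigma_b^2 .$$

Start from $\mathcal K^{(0)}=\Theta^{(0)}=x^\top x'+\sigma_b^2$, write $t_\ell=\mathcal K^{(\ell)}/q_\ell$, and set

$$\mathcal K^{(\ell)}=q_{\ell-1}\,\rho(t_{\ell-1})+\sigma_b^2,\qquad \Theta^{(\ell)}=\mathcal K^{(\ell)}+\Theta^{(\ell-1)}\rho'(t_{\ell-1}).\tag{1}$$

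Then $\mathcal K=\mathcal K^{(L)}$ is the covariance of the network at initialization, and $\Theta=\Theta^{(L)}$ is the NTK (Jacot et al., 2018). Our proofs also hold unchanged for the convention $\Theta^{(0)}=0$ used by Hemachandra et al.

For a kernel $G$ and finitely supported signed measures $\mu,\nu$, write $\langle\mu,\nu\rangle_G=\sum_{y,y'}\mu(y)\nu(y')G(y,y')$ and $\|\mu\|_G^2=\langle\mu,\mu\rangle_G$. The *residual* of $x$ given $\mathcal X$ is

$$\mu_{x,\mathcal X}=\delta_x-\sum_{y\in\mathcal X}w_y\delta_y,\qquad w=\Theta_{\mathcal X}^{-1}\Theta_{\mathcal Xx}.$$

Here $\Theta_{\mathcal X}$ is the Gram matrix, which is invertible by Corollary A.3.

Train the infinitely wide network to convergence by gradient flow on the unregularized squared loss. Its prediction at $x$ is a deterministic term plus $f_0(x)-\sum_y w_yf_0(y)$, where the initial function $f_0$ is a centred GP with covariance $\mathcal K$ (Lee et al., 2019). Hence

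$$\sigma^2_{\rm NN}(x|\mathcal X)=\|\mu_{x,\mathcal X}\|_{\mathcal K}^2 .\tag{2}$$

If noiseless labels come from an independent random network of the same architecture, the expected mean squared test error is $2V(\mathcal X)$. Our results therefore also apply to that error.

### 2.2 Gaussian Processes

The weights $w$ minimize the $\Theta$-norm of the residual. Equivalently, $\langle\mu_{x,\mathcal X},\delta_y\rangle_\Theta=0$ for all $y\in\mathcal X$. The minimum is the posterior variance

$$\sigma^2_{\rm NTKGP}(x|\mathcal X)=\|\mu_{x,\mathcal X}\|_\Theta^2 .$$

Maximizing the EV-GP criterion is the same as minimizing the average of this quantity over $\mathcal X_T$.

An extra label cannot increase $\sigma^2_{\rm NTKGP}$. It can increase $\sigma^2_{\rm NN}$, because in (2) one kernel chooses the weights and another measures the error.

## 3. Limits of Initialization-Robust Active Learning

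In this section, we first give the lower bound (Sec. 3.1) and a rule that matches it (Sec. 3.2). We then compare EV-GP with both (Sec. 3.3).

### 3.1 Hardness with Unlimited Labels

**Theorem 3.1.** *Fix $L\ge2$, $\sigma_b\ge0$ and $\varepsilon>0$. Unless P = NP, no polynomial-time rule has exponent $2/3+\varepsilon$. This holds already for instances with one test input, a pool of $n$ distinct points and budget $k=n$.*

*If the prefactor in Definition 2.1 is replaced by a polynomial in $n$, the same holds for such instances with $\lambda_{\min}(\Theta_{\mathcal X_U})\ge1/\mathrm{poly}(n)$.*

Theorem 3.1 applies to every efficient criterion. Unless P = NP, a criterion that agrees with $V$ up to a factor $\exp(\mathrm{poly}(n))$ cannot be minimized to within such a factor in polynomial time.

We outline the proof here. Place the pool in a neighbourhood of size $h$ around the test input, and rescale so that the test input is the origin. At small distances $r$, the kernel $\Theta$ decreases linearly in $r$, while $\mathcal K$ decreases quadratically with a cubic remainder. The output variance therefore has order $h^2$ unless the selected points $z$ admit weights with

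$$\sum_z w_z=1,\qquad \sum_z w_z z=0,\qquad \sum_z w_z\|y-z\|=\|y\|\quad\text{for all selected }y.\tag{3}$$

In that case it has order $h^3$.

We encode Exact Cover by 3-Sets using centred incidence vectors. An exact cover becomes a regular simplex centred at the origin. With uniform weights it meets the first two conditions in (3), but it fails the third. We repair this by adding a larger triangle in an orthogonal plane. At a suitable radius the triangle receives negative weights and all three conditions hold.

For the converse, we arrange that two triples share at most one element. Distance is then an affine function of overlap, plus a diagonal term. With this structure, (3) forces every selected triple to carry the whole weight available at each of its elements. So only exact covers satisfy (3), however many points are selected. The full proof is in App. B.

The construction also shows how strongly monotonicity fails. Adding any one further pool point to the set made of an exact cover and the triangle raises the variance from $O(n^3h^3)$ to at least $ch^2/n^2$.

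### 3.2 A Matching Selection Rule

In the discrete $k$-means problem, one chooses at most $k$ points of $\mathcal X_U$ to minimize $\sum_{x\in\mathcal X_T}\mathrm{dist}(x,\mathcal X)^2$. This minimum can be approximated within an absolute constant factor in polynomial time (Ahmadian et al., 2017).

**Theorem 3.2.** *The output $\mathcal X$ of such a constant-factor algorithm satisfies*
$$V(\mathcal X)\le(Ck)^{3k}\,\mathrm{OPT}_k^{2/3}.$$
*If there is one test input, labelling only its nearest pool point gives $V\le Ck^2\,\mathrm{OPT}_k^{2/3}$.*

So, unless P = NP, the best exponent attainable in polynomial time is exactly $2/3$. In the setting of Theorem 3.1, one label already attains it, and no efficient use of further labels improves it. Theorem 3.2 is proved in App. C.

### 3.3 The Exponent of the EV-GP Criterion

**Theorem 3.3.** *Every exact maximizer $\mathcal X_{\rm EV}$ of the EV-GP criterion satisfies*
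$$V(\mathcal X_{\rm EV})\le Ck\,\mathrm{OPT}_k^{1/3}.$$
*Conversely, there are instances with $d=k=3$, $\mathcal X_T=\mathcal X_U$ and arbitrarily small positive $\mathrm{OPT}_3$ on which both exact and greedy maximization give $V\ge c\,\mathrm{OPT}_3^{1/3}$.*

The example has three nearby, frequent inputs on a great circle and one distant, rare input. The two outer frequent inputs satisfy (3) around the middle one, so labelling the middle one is nearly useless for robustness. The surrogate does not register this cancellation, and it spends a label there. The proof is in App. D.

## 4. Hardness When the Pool Is the Test Set

In Theorem 3.1 the test input lies outside the pool. When $\mathcal X_T=\mathcal X_U$, labelling everything gives zero variance, so any hardness result needs a budget.

**Theorem 4.1.** *Fix $L\ge2$, $\sigma_b\ge0$ and $\varepsilon\in(0,1)$. Suppose $\mathcal X_T=\mathcal X_U$ is a list of $N$ unit vectors, with repetitions allowed, and $k$ is part of the input. Unless P = NP, no polynomial-time rule guarantees $V(\mathcal X)\le N^{1-\varepsilon}\,\mathrm{OPT}_k$.*

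The proof replaces each vertex of the simplex by a tight group of candidates, one for each triple. The budget allows one label for each group and each vertex of the triangle. A rule that skips a group leaves a large variance there. Otherwise it has no label left for the origin, which is repeated many times, and the variance at the origin is small only if the chosen triples cover the ground set. The details are in App. E.

## 5. Related Works

The objective and the EV-GP criterion are due to Hemachandra et al. (2023). He et al. (2020) proved $\sigma^2_{\rm NN}\le\sigma^2_{\rm NTKGP}$. Kobayashi et al. (2022) separated the sources of ensemble variance, and Plenk et al. (2026) studied the corresponding comparison for classification. We know of no earlier approximation or hardness result relative to the set that minimizes $\sigma^2_{\rm NN}$.

The closest hardness results concern sparse regression and sensor selection. The encoding of exact cover by incidence vectors goes back to Natarajan (1995), and Foster et al. (2015) proved strong inapproximability for sparse regression. Ye et al. (2020) used exact cover to rule out constant-factor sensor selection for Kalman filtering. Jakkala et al. (2026) transferred set cover hardness to GP sensing by building a kernel from the instance. In those problems an extra observation never increases the error, so the difficulty comes from limiting the observations. Theorem 3.1 needs no such limit, uses the kernels of a fixed architecture, and gives an exact threshold.

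Mussmann (2026) stresses that a guarantee on the variance removed says little about the variance that remains. He bounds the latter for greedy selection in Bayesian linear regression. We also measure the variance that remains.

Formula (2) is the error of kriging with a misspecified covariance. Rates for such errors are studied by Tuo & Wang (2020). Improved rates for smooth targets are known as superconvergence (Schaback, 2018; Karvonen et al., 2025). The kernel expansions in Lemma A.1 are of the kind established by Bietti & Bach (2021) and Chen & Xu (2021). Our shrinking clusters are an instance of the flat limit of finitely smooth kernels (Song et al., 2012). We prove the versions we need.

## 6. Conclusion

For infinitely wide ReLU networks on the sphere, the exponent of EV-GP is $1/3$. It can be raised to $2/3$ in polynomial time, and no further unless P = NP.

These are worst-case results. The hard instances are small clusters in growing dimension, and we do not treat finite width or regularized training. It would be interesting to determine the threshold in fixed dimension, and the exact exponent when $\mathcal X_T=\mathcal X_U$.

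## A. Properties of the Kernels

We write $G\succeq G'$ when $G-G'$ is a positive semidefinite kernel. In that case $\|\mu\|_G\ge\|\mu\|_{G'}$. We also write $\|\mu\|_1=\sum_y|\mu(y)|$.

**Lemma A.1.** *Let $r=\|x-x'\|$.*

*(a) There are constants $\vartheta_0,\vartheta_1>0$ such that*
$$\Theta(x,x')=\vartheta_0-\vartheta_1r+O(r^2),\qquad \mathcal K(x,x')=q_L-r^2/2+O(r^3).$$
*In particular, $\|\delta_x-\delta_{x'}\|_\Theta^2\le Cr$ and $\|\delta_x-\delta_{x'}\|_{\mathcal K}\le Cr$. Moreover, $\Theta$ is $C$-Lipschitz in each argument.*

*(b) $\Theta\succeq\mathcal K\succeq c\,(1+x^\top x')$.*

*(c) The kernel $s=t_{L-1}$ is positive semidefinite, has unit diagonal, and satisfies $0\le s\le1-cr^2$. Moreover,*
$$\Theta\succeq c\sum_{j\ge1}j^{-3/2}s^{2j},\qquad \mathcal K\succeq c\sum_{j\ge1}j^{-5/2}s^{2j}.$$

*Proof.* Since $\rho'(t)=\frac12+\frac1\pi\arcsin t$, we have on $[-1,1]$

$$\rho'(t)=\frac12+\sum_{j\ge1}\beta_jt^{2j-1},\qquad \rho(t)=\frac1\pi+\frac t2+\sum_{j\ge1}\frac{\beta_j}{2j}t^{2j},\qquad \beta_j=\frac{\binom{2j-2}{j-1}}{\pi4^{j-1}(2j-1)}\ge cj^{-3/2}.$$

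By the Schur product theorem, all kernels in (1) are positive semidefinite. Each $t_\ell$ has unit diagonal, and

$$1-t_0=\frac{r^2}{2q_0},\qquad 1-t_\ell=\frac{q_{\ell-1}}{q_\ell}\big(1-\rho(t_{\ell-1})\big).\tag{4}$$

(a) Let $\phi_\ell=\arccos t_\ell$. We have $\rho(\cos\phi)=1-\phi^2/2+O(\phi^3)$. Induction in (4) gives
$$1-t_\ell=\frac{r^2}{2q_\ell}+O(r^3),\qquad \phi_\ell=\frac r{\sqrt{q_\ell}}+O(r^2).$$
This proves the expansion of $\mathcal K$. Substituting $\rho'(t_\ell)=1-\phi_\ell/\pi$ in (1) gives the expansion of $\Theta$. Step $\ell$ adds $\Theta^{(\ell-1)}(x,x)/(\pi\sqrt{q_{\ell-1}})$ to $\vartheta_1$, so $\vartheta_1>0$.

Each $\phi_\ell$ is the angle between unit vectors in a Hilbert space, so it satisfies the triangle inequality. It is at most $Cr$, so it is Lipschitz in each argument. Finally, $\Theta$ is a polynomial in the $\phi_\ell$ and their cosines.

(b) The first relation follows from (1). The series for $\rho$ gives $\mathcal K^{(\ell)}\succeq1/\pi+\mathcal K^{(\ell-1)}/2$, and iterating this gives the second.

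(c) We have $s\ge0$ because $L\ge2$ and $\rho\ge0$. Convexity gives $\rho(t)\le(1+t)/2$, so (4) gives $1-s\ge cr^2$. Finally, $\mathcal K\succeq q_{L-1}\rho(s)$ and $\Theta\succeq\mathcal K^{(L-1)}\rho'(s)=q_{L-1}\,s\rho'(s)$. Now use the two series. ∎

**Lemma A.2.** *Let $1\le|\mathcal X|\le k$ and $r=\mathrm{dist}(x,\mathcal X)$. For any real weights $v_y$, the measure $\mu=\delta_x-\sum_{y\in\mathcal X}v_y\delta_y$ satisfies*
$$\|\mu\|_\Theta^2\ge c\,r/k,\qquad \|\mu\|_{\mathcal K}^2\ge c\,(r/k)^3 .$$

*Proof.* Assume $r>0$, and write $s(y,y')=\langle\psi(y),\psi(y')\rangle$ with unit vectors $\psi(y)$. By Lemma A.1(c), there is a positive integer $J\le Ck/r^2$ with $s(x,y)^{2J}\le1/(2k)$ for all $y\in\mathcal X$. Define
$$T_y=\psi(x)^{\otimes J}-s(x,y)^J\,\psi(y)^{\otimes J}.$$
Then $T_y\perp\psi(y)^{\otimes J}$, and $\langle T_y,\psi(x)^{\otimes J}\rangle=\|T_y\|^2\in[1-\frac1{2k},1]$.

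For $j\ge kJ$, consider
$$T=\Big(\bigotimes_{y\in\mathcal X}T_y\Big)\otimes\psi(x)^{\otimes(2j-J|\mathcal X|)}.$$
This tensor has norm at most $1$ and is orthogonal to $\psi(y)^{\otimes2j}$ for every $y\in\mathcal X$. Its inner product with $\psi(x)^{\otimes 2j}$ is at least $(1-\frac1{2k})^k\ge\frac12$. Hence $\|\mu\|_{s^{2j}}\ge\frac12$.

Summing over $j\ge kJ$ in Lemma A.1(c) gives the lower bounds $c(kJ)^{-1/2}$ and $c(kJ)^{-3/2}$. The claim follows from $kJ\le Ck^2/r^2$. ∎

**Corollary A.3.** *If $\mathcal X$ has at most $n$ points at mutual distances at least $\Delta\in(0,2]$, then $\Theta_{\mathcal X}$ is invertible and $\|\Theta_{\mathcal X}^{-1}\|\le Cn^2/\Delta$.*

*Proof.* The case of one point is immediate. Otherwise, by Lemma A.2, each $\delta_y$ has squared $\Theta$-distance at least $c\Delta/n$ from the span of the others. So $\Theta_{\mathcal X}$ is invertible, and every diagonal entry of its inverse is at most $Cn/\Delta$. The operator norm is at most the trace. ∎

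We will often compute a residual by correcting a guess. Let $\mu^0$ be $\delta_x$ minus any measure on $\mathcal X$, and let $g_y=\langle\mu^0,\delta_y\rangle_\Theta$ for $y\in\mathcal X$. Let $\nu$ be the measure on $\mathcal X$ with weights $\Theta_{\mathcal X}^{-1}g$. Orthogonality and Lemma A.1(b) give

$$\mu_{x,\mathcal X}=\mu^0-\nu,\qquad \|\nu\|_{\mathcal K}^2\le\|\nu\|_\Theta^2=g^\top\Theta_{\mathcal X}^{-1}g .\tag{5}$$

## B. Proof of Theorem 3.1

### B.1 Small Clusters

Fix a rational $h\in(0,1]$. Map each $z\in\mathbb R^D$ with $\|z\|\le20$ to the unit vector

$$\iota(z)=\frac{(4-h^2\|z\|^2,\ 4hz)}{4+h^2\|z\|^2}\in\mathbb R^{D+1}.$$

This map preserves rationality, and

$$\|\iota(z)-\iota(z')\|=\frac{h\|z-z'\|}{\sqrt{(1+h^2\|z\|^2/4)(1+h^2\|z'\|^2/4)}}.\tag{6}$$

Inside kernels and variances, we write $z$ for $\iota(z)$. A set of points $z$ is *$\Delta$-separated* if its mutual distances, before applying $\iota$, are at least $\Delta$. For a measure $\mu$ on such points, define its mass, first moment and potential by

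$$\mu(1)=\sum_z\mu(z),\qquad p(\mu)=\sum_z\mu(z)\,z,\qquad \Phi_\mu(y)=\sum_z\mu(z)\,\|y-z\|.$$

**Lemma B.1.** *For points in the ball of radius $20$, the following hold.*

*(a) $\langle\mu,\delta_y\rangle_\Theta=\vartheta_0\,\mu(1)-\vartheta_1h\,\Phi_\mu(y)+O(h^2\|\mu\|_1)$.*

*(b) $|\mu(1)|+h\|p(\mu)\|\le C\|\mu\|_{\mathcal K}+Ch^3\|\mu\|_1$.*

*(c) $\|\mu\|_{\mathcal K}\le C|\mu(1)|+Ch\|\mu\|_1$. If $\mu(1)=0$ and $p(\mu)=0$, then $\|\mu\|_{\mathcal K}^2\le Ch^3\|\mu\|_1^2$.*

*(d) Let $\mathcal X\neq\emptyset$, and let $\mathcal X\cup\{x\}$ be $\Delta$-separated with at most $n$ points, where $\Delta\le1$. Then $\|\Theta_{\mathcal X}^{-1}\|\le Cn^2/(\Delta h)$ and $\|\mu_{x,\mathcal X}\|_1\le Cn^{3/2}\Delta^{-1/2}$.*

*Proof.* Part (a) follows from (6) and Lemma A.1(a).

For (b), Lemma A.1(b) bounds both $|\mu(1)|$ and $\|\sum_z\mu(z)\iota(z)\|$ by $C\|\mu\|_{\mathcal K}$. The last $D$ coordinates of $\iota(z)$ differ from $hz$ by $O(h^3)$ in norm.

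For the first claim in (c), write $\mu=\mu(1)\delta_0+\sum_z\mu(z)(\delta_z-\delta_0)$. For the second, use $\mathcal K(z,z')=q_L-h^2\|z-z'\|^2/2+O(h^3)$. The first two terms contribute nothing when the mass and first moment vanish.

For (d), Corollary A.3 and (6) show that the least eigenvalue of $\Theta_{\mathcal X\cup\{x\}}$ is at least $c\Delta h/n^2$. The same bound then holds for $\Theta_{\mathcal X}$. For any $y\in\mathcal X$, we have $\|\mu_{x,\mathcal X}\|_\Theta^2\le\|\delta_x-\delta_y\|_\Theta^2\le Ch$. So the sum of the squared weights of $\mu_{x,\mathcal X}$ is at most $Cn^2/\Delta$. Now apply Cauchy–Schwarz. ∎

### B.2 A Simplex and a Triangle

Let $m\ge50$. Let $P$ be a regular simplex with $m$ vertices, centred at the origin, with radius $R\in[0.9,\sqrt3]$ and $R^2$ rational. In three further coordinates, take the triangle

$$Q=\{\xi(3e_j-\mathbf 1):j=1,2,3\}.$$

Its radius is $\tau R$, where $\tau=\xi\sqrt6/R$. We will take $\tau\in[4,10]$, so that $\xi\ge1$ and all norms are at most $20$. Set

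$$a=\sqrt{2-2/m}\in[1.4,\sqrt2],\qquad b=2/\sqrt3,\qquad \omega=\sqrt{1+\tau^2}.$$

The mean distance from a vertex of $P$ to all of $P$, itself included, is $aR$. The corresponding mean for $Q$ is $b\tau R$. Every distance between $P$ and $Q$ equals $\omega R$.

For real $W$, the measure
$$\mu^W=\delta_0-\frac Wm\sum_{z\in P}\delta_z-\frac{1-W}3\sum_{z\in Q}\delta_z$$
has zero mass and zero first moment. Its potential is $Rf_P(W)$ on $P$ and $Rf_Q(W)$ on $Q$, where

$$\begin{aligned}f_P(W)&=1-aW-(1-W)\omega=1-a+(W-1)(\omega-a),\\ f_Q(W)&=\tau-\omega W-(1-W)b\tau=(b\tau-\omega)(W-W^*),\qquad W^*=1+\frac{\omega-\tau}{b\tau-\omega}.\end{aligned}\tag{7}$$

For $\tau\in[4,10]$, the function $b\tau-\omega$ is increasing and exceeds $0.49$, while $\omega-\tau$ is decreasing. Evaluating at $\tau=4$ gives $1<W^*<5/4$.

**Lemma B.2.** *In time polynomial in the bit lengths of $m$, $R^2$ and $h$, one can find a rational $\xi$ with $\tau\in[4,10]$ and $|f_P(W^*)|\le h$. For this choice,*
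$$\sigma^2_{\rm NN}(0\,|\,P\cup Q)\le Cm^3h^3 .$$

*Proof.* At $\tau=4$ we have $W^*-1>0.248$, so
$$f_P(W^*)>-0.415+0.248\cdot2.7>0.25.$$
At $\tau=10$ we have $W^*-1<0.034$, so
$$f_P(W^*)<-0.4+0.034\cdot8.65<-0.1.$$
The map $\tau\mapsto f_P(W^*)$ is Lipschitz on $[4,10]$, uniformly in $m$. Bisection with $O(1+\log(1/h))$ bits of precision, followed by rounding, gives $\xi$.

Now apply (5) with $\mu^0=\mu^{W^*}$, which has $\|\mu^0\|_1\le5/2$. Lemma B.1(c) gives $\|\mu^0\|_{\mathcal K}^2\le Ch^3$. Its potential is $O(h)$ on $P\cup Q$, so Lemma B.1(a) gives $\|g\|_\infty\le Ch^2$. The set $P\cup Q\cup\{0\}$ is $\frac12$-separated. By Lemma B.1(d),
$$\|\nu\|_{\mathcal K}^2\le C\,\frac{m^2}h\cdot mh^4=Cm^3h^3.$$
The triangle inequality finishes the proof. ∎

### B.3 Exact Cover with Small Overlaps

An instance of Exact Cover by 3-Sets is a family $\mathcal F$ of triples in a ground set $U$ of size $3m$. The question is whether some subfamily partitions $U$. This problem is NP-complete (Garey & Johnson, 1979). The following restriction is obtained by a standard local replacement.

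**Lemma B.3.** *The problem remains NP-complete when $|\mathcal F|\ge m\ge50$ and distinct triples share at most one element.*

*Proof.* For each triple $\{u,v,w\}$, add nine new elements $o_{ij}$ with $1\le i,j\le3$. Replace the triple by the three rows $\{o_{i1},o_{i2},o_{i3}\}$ and the four triples

$$\{u,o_{11},o_{21}\},\quad\{v,o_{22},o_{32}\},\quad\{w,o_{33},o_{13}\},\quad\{o_{12},o_{23},o_{31}\}.$$

Any two triples now share at most one element.

Each new element lies in one row and in one of the four other triples. The last of these meets all three rows. An exact cover therefore uses either just the three rows or just the four other triples. These alternatives correspond to omitting and using $\{u,v,w\}$.

Adding disjoint triples on new elements ensures $m\ge50$. Instances with $|\mathcal F|<m$ are trivially negative. ∎

### B.4 The Reduction

Given an instance as in Lemma B.3, set
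$$z_S=\mathbf 1_S-\tfrac1m\mathbf 1\in\mathbb R^U\qquad(S\in\mathcal F).$$
All these points have norm $R=\sqrt{3-3/m}$. Take $Q$ from Lemma B.2, in three further coordinates.

The pool is the image under $\iota$ of $\{z_S:S\in\mathcal F\}\cup Q$, and it has $n=|\mathcal F|+3$ points. The only test input is $\iota(0)$, and the budget is $k=n$.

**Theorem B.4 (Quantitative version of Theorem 3.1).** *There is a constant $c_0>0$ such that the following hold whenever $h\le c_0n^{-5/2}$.*

*(i) If $\mathcal F$ contains an exact cover, then $\mathrm{OPT}_n\le Cn^3h^3$.*

*(ii) If a subset $\mathcal X$ of the pool has $V(\mathcal X)\le c_0^2h^2/n^2$, then $\{S:z_S\in\mathcal X\}$ is an exact cover.*

*Proof.* (i) The $m$ points of an exact cover sum to zero and have mutual distances $\sqrt6$. They form a regular simplex $P$ of radius $R$, so Lemma B.2 applies.

(ii) Let $\eta=c_0/n$. We write $\approx$ for equality up to $O(\eta)$, where the implied constant does not depend on $c_0$. Let
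$$\mu=\mu_{0,\mathcal X}=\delta_0-\sum_zw_z\delta_z,$$
with $w_z=0$ for $z\notin\mathcal X$. Write $w_S=w_{z_S}$ and $W=\sum_Sw_S$.

*Step 1: the conditions (3) hold approximately.* The pool and the origin are $1$-separated. So Lemma B.1(d) and the bound on $h$ give $h\|\mu\|_1=O(\eta)$. By assumption, $\|\mu\|_{\mathcal K}\le\eta h$. Lemma B.1(b) then gives
$$\mu(1)=O(\eta h),\qquad\|p(\mu)\|=O(\eta).$$
Since $\langle\mu,\delta_y\rangle_\Theta=0$ on $\mathcal X$, Lemma B.1(a) gives
$$\Phi_\mu(y)\approx0\qquad(y\in\mathcal X).\tag{8}$$
Reading off the coordinates of $p(\mu)$, and using $\mu(1)\approx0$ and $\xi\ge1$, we obtain
$$\sum_{S\ni u}w_S\approx\frac Wm\quad(u\in U),\qquad\qquad w_y\approx\frac{1-W}3\quad(y\in Q).\tag{9}$$

*Step 2: the potential determines each weight.* Let $\chi=6-2\sqrt6$, which lies in $(1.1,1.11)$. Overlaps have size $0$, $1$ or $3$, and the corresponding distances are $\sqrt6$, $2$ and $0$. Therefore
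$$\|z_S-z_{S'}\|=\sqrt6-(\sqrt6-2)\,|S\cap S'|-\chi\,\mathbb 1[S=S'].$$
Summing (9) over the three elements of $S$ gives $\sum_{S'}w_{S'}|S\cap S'|\approx3W/m$. Since $aR=\sqrt6\,(1-1/m)$, it follows that
$$\sum_{S'}w_{S'}\|z_S-z_{S'}\|\approx aRW-\chi\Big(w_S-\frac Wm\Big).$$
Hence $\Phi_\mu(z_S)\approx Rf_P(W)+\chi(w_S-W/m)$. By (8),
$$w_S\approx\frac Wm-\frac R\chi\,f_P(W)\qquad(z_S\in\mathcal X).\tag{10}$$

*Step 3: $\mathcal X$ meets $Q$.* Suppose it does not. Then $W\approx1$, and (10) shows that every selected triple has
$$w_S\approx\frac1m+\frac{R(a-1)}\chi>0.6.$$
For small $c_0$, all selected weights therefore exceed $1/2$. At least one triple is selected, since $\mathcal X\ne\emptyset$. At an element $u$ of that triple, $\sum_{S\ni u}w_S>1/2$. This contradicts (9), because $W/m\approx1/m\le0.02$.

*Step 4: the cover is exact.* Take $y\in\mathcal X\cap Q$. By (9), $\Phi_\mu(y)\approx Rf_Q(W)$. So (7) and (8) give $W\approx W^*$.

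Since $|f_P(W^*)|\le h\le\eta$, equation (10) now gives $w_S\approx W^*/m$ for every selected triple. By (9), $\sum_{S\ni u}w_S\approx W^*/m$ for every element $u$.

We have $\eta\le c_0/m$ and $W^*>1$. So for small $c_0$, all of these weights and sums lie between $0.9W^*/m$ and $1.1W^*/m$. An element in no selected triple would have sum $0$. An element in two or more would have sum at least $1.8W^*/m$. Thus every element lies in exactly one selected triple. ∎

*Proof of Theorem 3.1.* Suppose a polynomial-time rule has exponent $2/3+\varepsilon$ with constant $A$. Take $h=2^{-n^B}$ for a sufficiently large constant integer $B$. The instance has polynomial size. If an exact cover exists, the rule returns a set with

$$V(\mathcal X)\le A\exp(n^A)\,(Cn^3)^{2/3+\varepsilon}\,h^{2+3\varepsilon}\le c_0^2h^2/n^2.$$

By Theorem B.4(ii), its triples form an exact cover. Checking whether the returned triples partition $U$ therefore decides the instance.

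If the prefactor is polynomial in $n$, then $h=n^{-B}$ suffices. Lemma B.1(d) then gives $\lambda_{\min}(\Theta_{\mathcal X_U})\ge cn^{-B-2}$. ∎

## C. Proof of Theorem 3.2

**Lemma C.1.** *If $1\le|\mathcal X|\le k$ and $r=\mathrm{dist}(x,\mathcal X)$, then $\sigma^2_{\rm NN}(x|\mathcal X)\le(Ck)^{3k}r^2$.*

*Proof.* We may assume $|\mathcal X|=k$. List $\mathcal X$ as $y_1,\dots,y_k$, with $y_1$ nearest to $x$. Set $\nu_1=\delta_{y_1}$ and $l_1=1$. For $j\ge2$, let $y_j'$ be a nearest point to $y_j$ among $y_1,\dots,y_{j-1}$, and set
$$\nu_j=\delta_{y_j}-\delta_{y'_j},\qquad l_j=\|y_j-y'_j\|.$$

Define the matrix $H_{ij}=\langle\nu_i,\nu_j\rangle_\Theta/l_j$. Its entries are $O(1)$, because $\Theta$ is bounded and Lipschitz. The change of basis from the $\delta_{y_j}$ to the $\nu_j$ is unit triangular. So Lemma A.2 gives

$$\det H=\frac{\det\Theta_{\mathcal X}}{\prod_jl_j}=\vartheta_0\prod_{j\ge2}\frac{\sigma^2_{\rm NTKGP}(y_j|y_1,\dots,y_{j-1})}{l_j}\ge(c/k)^k .$$

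Write $\mu_{x,\mathcal X}=\delta_x-\delta_{y_1}-\sum_ju_j\nu_j/l_j$. Orthogonality says that $Hu=g$, where $g_i=\langle\delta_x-\delta_{y_1},\nu_i\rangle_\Theta=O(r)$. By Cramer's rule and Hadamard's inequality,
$$|u_j|\le(C\sqrt k)^k\,(k/c)^k\,r .$$
Lemma A.1(a) gives $\|\nu_j\|_{\mathcal K}\le Cl_j$ and $\|\delta_x-\delta_{y_1}\|_{\mathcal K}\le Cr$. So $\|\mu_{x,\mathcal X}\|_{\mathcal K}\le(Ck)^{3k/2}r$ after enlarging $C$. ∎

*Proof of Theorem 3.2.* Let $\mathbb E$ denote the average over $\mathcal X_T$, and let $\mathcal X^*$ attain $\mathrm{OPT}_k$. By Lemma A.2,
$$\mathbb E\,\mathrm{dist}(x,\mathcal X^*)^3\le Ck^3\,\mathrm{OPT}_k.\tag{11}$$
The $k$-means guarantee and Jensen's inequality give
$$\mathbb E\,\mathrm{dist}(x,\mathcal X)^2\le C\,\mathbb E\,\mathrm{dist}(x,\mathcal X^*)^2\le Ck^2\,\mathrm{OPT}_k^{2/3}.$$
Now apply Lemma C.1, and absorb $k^2$ by enlarging $C$.

For one test input, its nearest pool point is at distance $r\le\mathrm{dist}(x,\mathcal X^*)$. Lemma C.1 for a single point gives $V\le Cr^2$, and (11) finishes the proof. ∎

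## D. Proof of Theorem 3.3

*Upper bound.* By Lemma A.1(b), the optimality of $\mathcal X_{\rm EV}$ and Lemma A.1(a),

$$V(\mathcal X_{\rm EV})\le\mathbb E\,\sigma^2_{\rm NTKGP}(x|\mathcal X_{\rm EV})\le\mathbb E\,\sigma^2_{\rm NTKGP}(x|\mathcal X^*)\le C\,\mathbb E\,\mathrm{dist}(x,\mathcal X^*).$$

Jensen's inequality and (11) bound the right side by $Ck\,\mathrm{OPT}_k^{1/3}$.

*The example.* Let $x_j=\iota((j,0))$ for $j=-1,0,1$. Let $x_\perp=(0,0,1)$, which is orthogonal to all three. The list $\mathcal X_T=\mathcal X_U$ contains $x_\perp$ once and each $x_j$ exactly $M=\lceil C_0/h\rceil$ times. We first choose the constant $C_0$ large and then let $h\to0$. Put
$$E(\mathcal X)=\sum_{x\in\mathcal X_T}\sigma^2_{\rm NTKGP}(x|\mathcal X).$$

By Lemma A.2, an unselected $x_j$ contributes at least $cMh>2\vartheta_0$ to $E$. On the other hand, $E(\{x_{-1},x_0,x_1\})\le\vartheta_0$. So exact maximization of EV-GP selects $\{x_{-1},x_0,x_1\}$.

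Greedy maximization selects the same set. In the first step, $E(\{x_j\})$ stays bounded as $h\to0$, while $E(\{x_\perp\})\ge cM$.

In a later step, the current set $\mathcal X$ consists of some of the $x_j$. Adding another $x_j$ lowers $E$ by more than $2\vartheta_0$. By Lemma B.1(a) and (d), each $\mu_{x_j,\mathcal X}$ has mass $O(h)$. Since $x_\perp$ is equidistant from the $x_j$, adding $x_\perp$ lowers the posterior variance at $x_j$ by
$$\frac{\langle\mu_{x_j,\mathcal X},\delta_{x_\perp}\rangle_\Theta^2}{\sigma^2_{\rm NTKGP}(x_\perp|\mathcal X)}=O(h^2).$$
Here Lemma A.2 bounds the denominator from below. So adding $x_\perp$ lowers $E$ by at most $\vartheta_0+O(Mh^2)<2\vartheta_0$.

For this selected set, Lemma A.2 at $x_\perp$ gives $V\ge c/(3M+1)\ge ch$.

Now consider $\mathcal X=\{x_{-1},x_1,x_\perp\}$, for which only $x_0$ has nonzero variance. The measure $\mu^0=\delta_{x_0}-\frac12\delta_{x_{-1}}-\frac12\delta_{x_1}$ has zero mass, zero first moment and zero potential at $x_{\pm1}$. By Lemma B.1, $\|\mu^0\|_{\mathcal K}^2=O(h^3)$ and $g_{x_{\pm1}}=O(h^2)$. Also $g_{x_\perp}=0$.

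Corollary A.3 gives $\|\Theta_{\mathcal X}^{-1}\|\le C/h$, so (5) yields $\mathrm{OPT}_3\le Ch^3$. The optimum is positive by Lemma A.2, since one of the four distinct points is always unselected. ∎

## E. Proof of Theorem 4.1

Take an instance $(U,\mathcal F)$ as in Lemma B.3. Let $n=m|\mathcal F|+4$, $\zeta=n^{-B}$ and $h=\zeta^4$, where $B$ is a sufficiently large constant integer. In $\mathbb R^m\times\mathbb R^U\times\mathbb R^3$, define

$$z_{i,S}=\big(e_i-\tfrac1m\mathbf 1,\ \zeta z_S,\ 0\big)\qquad(1\le i\le m,\ S\in\mathcal F).$$

These points have norm $R=\sqrt{(1+3\zeta^2)(1-1/m)}$. Place the triangle $Q$ of Lemma B.2, for this radius, in the last block.

The list $\mathcal X_T=\mathcal X_U$ contains the images under $\iota$ of all $z_{i,S}$, of the points of $Q$, and of $\zeta^{-2}$ copies of the origin. It has $n$ distinct points, which are $\zeta$-separated. Its length $N$ lies in $[\zeta^{-2},2\zeta^{-2}]$, which is polynomial in $n$. The budget is $k=m+3$.

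The *anchor* of a point is obtained by setting its second block to zero. This moves the point by at most $2\zeta$. A *group* is the set of all points with a given nonzero anchor. There are $m+3$ groups. If $\mathcal X$ consists of one point from each group, then Lemma B.1(d) shows that in (5)

$$\|\nu\|_1\le Cn^3\|g\|_\infty/h.\tag{12}$$

**Lemma E.1.** *If an exact cover exists, then $\mathrm{OPT}_k\le Cn^7\zeta^4h^2$.*

*Proof.* Let $S_1,\dots,S_m$ be an exact cover, and select $Q$ and the points $z_{i,S_i}$. The latter form a regular simplex of radius $R$ centred at the origin. By Lemma B.2, the variance at the origin is at most $Cn^3h^3=Cn^3\zeta^4h^2$.

Any other unselected point $x$ shares its group with a selected point $y$. Apply (5) with $\mu^0=\delta_x-\delta_y$. By Lemma A.1(a), both $\|\mu^0\|_{\mathcal K}$ and $\|g\|_\infty$ are $O(\zeta h)$. So (12) gives $\|\nu\|_1\le Cn^3\zeta$.

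Since $\langle\nu,\delta_y\rangle_\Theta=g_y$, Lemma B.1(a) gives $|\nu(1)|\le Cn^3\zeta h$. Lemma B.1(c) then gives $\sigma^2_{\rm NN}(x|\mathcal X)\le Cn^6\zeta^2h^2$. There are at most $n$ such points, and each has weight $1/N\le\zeta^2$ in $V$. ∎

**Lemma E.2.** *Let $|\mathcal X|\le k$. If the triples $S$ appearing in the selected points $z_{i,S}$ do not form an exact cover, then $V(\mathcal X)\ge c\,\zeta^2h^2/n^2$.*

*Proof.* *Case 1: $\mathcal X$ meets every group.* Then $\mathcal X$ has exactly one point in each group and omits the origin. Its $m$ triples leave some element $u$ uncovered.

Let $\mu^0$ be $\delta_0$ minus weights $W^*/m$ on the selected points $z_{i,S}$ and weights $(1-W^*)/3$ on $Q$. All distances in $\mathcal X\cup\{0\}$ are within $O(\zeta)$ of those in Lemma B.2. Hence $\Phi_{\mu^0}=O(\zeta)$ on $\mathcal X$, and Lemma B.1(a) gives $\|g\|_\infty=O(\zeta h)$.

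By (12), $\|\mu_{0,\mathcal X}-\mu^0\|_1\le Cn^3\zeta\le1/2$. So the total interpolation weight $W$ on the selected points $z_{i,S}$ is at least $1/2$, and $\|\mu_{0,\mathcal X}\|_1\le3$.

Coordinate $u$ of $p(\mu_{0,\mathcal X})$ equals $\zeta W/m$. Lemma B.1(b) therefore gives $\sigma^2_{\rm NN}(0|\mathcal X)\ge c\zeta^2h^2/n^2$. The origin makes up at least half of the list, which proves the claim in this case.

*Case 2: $\mathcal X$ misses a group.* Let $v$ be the anchor of that group, let $x$ be one of its points, and let $\mu=\mu_{x,\mathcal X}$. On the sphere, $x$ is at distance at least $ch$ from $\mathcal X$. By Lemma A.2,
$$\|\mu\|_\Theta^2\ge ch/n.\tag{13}$$

Suppose that $\|\mu\|_{\mathcal K}\le\eta h$, where $\eta=c_1/n$ for a small constant $c_1$. For large $B$, Lemma B.1(d) gives
$$h\|\mu\|_1\le\zeta\|\mu\|_1\le Cn^{3/2}\zeta^{1/2}\le\eta.$$
Let $\bar\mu$ be obtained by moving each atom of $\mu$ to its anchor. Then $\bar\mu(v)=1$. By Lemma B.1(b), $\|p(\bar\mu)\|\le\|p(\mu)\|=O(\eta)$.

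The anchor $v$ is a vertex of the simplex $\{e_i-\frac1m\mathbf 1\}$ or of $Q$. Let $v'$ be another vertex of the same figure. Subtracting the two corresponding coordinates of $p(\bar\mu)$ gives $\bar\mu(v')=1+O(\eta)$. This is nonzero, so $\mathcal X$ contains a point $y$ with anchor $v'$.

Every other anchor is equidistant from $v$ and $v'$. Therefore
$$\Phi_\mu(x)-\Phi_\mu(y)=\big(\bar\mu(v')-\bar\mu(v)\big)\|v-v'\|+O(\zeta\|\mu\|_1)=O(\eta).$$
By orthogonality and Lemma B.1(a),
$$\|\mu\|_\Theta^2=\langle\mu,\delta_x-\delta_y\rangle_\Theta=O(\eta h).$$
For small $c_1$, this contradicts (13). Hence $\sigma^2_{\rm NN}(x|\mathcal X)>c_1^2h^2/n^2$. The point $x$ has weight $1/N\ge\zeta^2/2$ in $V$, which proves the claim. ∎

*Proof of Theorem 4.1.* The bounds in Lemmas E.2 and E.1 have ratio at least $c\zeta^{-2}/n^9\ge cN/n^9$. Since $N\ge n^{2B}$, this exceeds $N^{1-\varepsilon}$ for a sufficiently large constant $B$. An $N^{1-\varepsilon}$-approximation would therefore return an exact cover whenever one exists. ∎
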